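\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{enumitem,amsmath,amssymb,amsthm,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\L{\mathsf{L}}
\def\U{\mathsf{U}}
\def\SS{\mathcal{S}}
\def\TT{\mathcal{T}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\def\WW{\mathcal{W}}
\def\UU{\mathcal{U}}
\def\zero{\mathbf{0}}
\def\one{\mathbf{1}}
\setlist{itemsep=0pt, topsep=2pt}

\title{Pointwise correspondences and singleton tests for $L$-fuzzy rough approximations on De~Morgan Heyting algebras}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

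\begin{abstract}
We study inequalities $\SS\le\TT$ between finite compositions of the lower and upper fuzzy rough approximation operators. J\"arvinen and Kondo proved that such an inequality can be tested on singletons if $\SS$ is the upper approximation. For every nontrivial complete De~Morgan Heyting algebra, we find all inequalities that can be tested on singletons. We also find all inequalities whose validity at a given point corresponds to a first-order condition on the fuzzy relation, and give these conditions. This second list depends only on whether the algebra is Boolean, Kleene but not Boolean, or not Kleene. For each inequality outside it, validity at a point is not first-order even on finite universes, and is coNP-complete for relations with values in a suitable finite set.

\smallskip\noindent
\textbf{Keywords:} fuzzy rough set, $L$-fuzzy relation, correspondence, De~Morgan Heyting algebra, modal reduction principle
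\end{abstract}

\section{Introduction}

In Pawlak's rough set theory \cite{Pawlak}, a relation on a universe $U$ determines a lower and an upper approximation of every subset. Dubois and Prade \cite{DP} allowed both the relation and the subsets to be fuzzy. Following Goguen \cite{Goguen}, the membership degrees may be taken from a complete lattice $L$. We work in the setting of Pang, Mi and Yao \cite{PMY}, in which $L$ is a complete Heyting algebra with an antitone involution. The involution makes the lower approximation $\L$ and the upper approximation $\U$ dual to each other.

A correspondence translates an inequality between operators into a property of the relation. J\"arvinen and Kondo derived many correspondences from one result \cite[Theorem~3.2]{JK}: if $\TT$ is a composition of $\L$ and $\U$, and $\U A\le\TT A$ for all singletons $A$, then $\U A\le \TT A$ for all $L$-fuzzy sets $A$. They also showed that singletons do not suffice for $\L A\le\U A$ or for $\L\U A\le\U A$, and these two inequalities were left without corresponding conditions.

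In modal logic, inequalities between compositions are called modal reduction principles. For crisp relations, van Benthem \cite{vB76,vB83} determined the principles whose validity at a point is a first-order property. Recently, van Benthem, ten Cate and Yang \cite[Theorem~5.11]{BCY} proved that validity of the McKinsey principle $\L\U\le\U\L$ in a finite crisp relation is coNP-complete. Many-valued correspondences of Sahlqvist type can be found in \cite{BCM,Conradie}, and Kondo \cite{Kondo} has characterized confluent fuzzy relations on residuated lattices. These many-valued results treat particular classes of inequalities, and their lower approximation is based on the residuum instead of an involution.

Here we consider all inequalities $\SS\le\TT$ between compositions, over every nontrivial complete De~Morgan Heyting algebra. Theorem~\ref{thm:general} extends the theorem of J\"arvinen and Kondo from the left-hand side $\U$ to all left-hand sides $\U^i\L^j$, with suitable test sets in place of singletons. It supplies the two missing conditions. Our main results then determine how far such extensions can go.
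\begin{itemize}[label=$\circ$]
\item Theorem~\ref{thm:main1} lists exactly the inequalities whose validity at a point is first-order. The list is van Benthem's for Boolean algebras. It is strictly shorter for the other Kleene algebras, such as $[0,1]$, and shorter again for all remaining algebras. For every unlisted inequality, we prove undefinability on finite universes and coNP-completeness.
\item Theorem~\ref{thm:main2} lists exactly the inequalities for which the statement of \cite[Theorem~3.2]{JK} is true. If the algebra is not Boolean, these are $\U^i\le\TT$ and $\TT\le\TT$. For Boolean algebras there are two more families.
\end{itemize}

Section~\ref{sec:pre} contains the definitions and a reduction to crisp relations. Correspondences are classified in Section~\ref{sec:corr} and singleton tests in Section~\ref{sec:single}. Section~\ref{sec:axiom} adds a short treatment of single axioms, including serial and symmetric relations, which were left open in \cite{JK}.

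\section{Preliminaries}\label{sec:pre}

\subsection{Approximation operators and their compositions}

Throughout, $\mathbf L=(L,\vee,\wedge,\Rightarrow,{}',0,1)$ is a \emph{complete De~Morgan Heyting algebra}, that is, a complete Heyting algebra with an antitone involution $'$. We assume $0\ne1$. Binary meets distribute over arbitrary joins, and dually. We call $\mathbf L$ \emph{Boolean} if $a\wedge a'=0$ for all $a$, and \emph{Kleene} if $a\wedge a'\le b\vee b'$ for all $a,b$. Both notions refer to the involution, and not just to the lattice.

Universes are nonempty. An \emph{$L$-set} is a map $U\to L$ and an \emph{$L$-relation} is a map $R\colon U\times U\to L$. Operations on $L$-sets are pointwise. The constant $L$-set with value $a$ is $\overline a$, and $\zero=\overline0$, $\one=\overline1$. The characteristic function of $\{y\}$ is $I_y$. The approximations of an $L$-set $A$ are
\[
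\U A(x)={\bigvee}_y\big(R(x,y)\wedge A(y)\big),\qquad
\L A(x)={\bigwedge}_y\big(R(x,y)'\vee A(y)\big).
\]
Put $R^0(x,y)=I_y(x)$ and $R^{i+1}(x,y)=\bigvee_z(R(x,z)\wedge R^i(z,y))$. By distributivity, $\U^i$ and $\L^i$ are the approximation operators of $R^i$.

A \emph{word} is a possibly empty composition $\WW=\WW_1\cdots\WW_n$ of the letters $\L$ and $\U$. Its length is $|\WW|$, and $\WW_{\ge r}=\WW_r\cdots\WW_n$. Exchanging the two letters gives the word $\WW^d$. Words are order-preserving, and induction on the length gives (cf.\ \cite[Lemmas~2.4 and~3.1]{JK})
\begin{equation}\label{eq:basic}
(\WW A)'=\WW^d(A'),\qquad \overline a\wedge\WW A\le\WW(\overline a\wedge A),\qquad \WW(\overline a\vee A)\le\overline a\vee\WW A .
\end{equation}

From now on, $\SS$ and $\TT$ are words. The inequality $\SS\le\TT$ \emph{holds at} $x$ if $\SS A(x)\le\TT A(x)$ for all $L$-sets $A$. It \emph{holds} if it holds at every point. By \eqref{eq:basic}, it holds at the same points as its \emph{dual} $\TT^d\le\SS^d$. We write $\SS\preceq\TT$ if $\TT$ is obtained from $\SS$ by changing some letters $\L$, possibly none, to $\U$.

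\begin{definition}
\emph{Terms} are built from $R(x,y)$, $I_y(x)$, constants from $L$ and variables ranging over $L$, using $\wedge,\vee,\Rightarrow,{}'$ and the operations $\bigwedge_x,\bigvee_x$ over $U$. \emph{First-order conditions} are built from inequalities between terms, using the classical connectives and quantifiers over $U$ and over $L$.

A \emph{pointwise correspondent} of $\SS\le\TT$ over $\mathbf L$ is a first-order condition $\varphi(x)$ which, for every $L$-relation, is true exactly at the points where $\SS\le\TT$ holds.
\end{definition}

All properties of relations defined in \cite{JK} are first-order in this sense. What the definition excludes is quantification over $L$-sets.

\subsection{Reduction to pairs of binary relations}\label{sec:readings}

Given binary relations $P,Q$ on $U$, words act on subsets $X\subseteq U$ by
\[
\U X=\{x\mid \text{some $P$-successor of $x$ is in $X$}\},\qquad
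\L X=\{x\mid \text{all $Q$-successors of $x$ are in $X$}\}.
\]
If $P\cap Q$ is serial, then $\L X\subseteq\U X$ for all $X$. Hence
\begin{equation}\label{eq:serial}
\text{if $P\cap Q$ is serial and $\SS\preceq\TT$, then $\SS X\subseteq\TT X$ for all $X$.}
\end{equation}
Every prime filter $F$ of $L$ gives a \emph{reading} $(P,Q)$ of an $L$-relation $R$, namely
\[
P=\{(x,y)\mid R(x,y)\in F\},\qquad Q=\{(x,y)\mid R(x,y)'\notin F\}.
\]

\begin{lemma}\label{lem:reading}
Let $R$ take finitely many values, and let $x\in U$.
\begin{enumerate}[label={\rm(\arabic*)}]
\item If $A$ is the characteristic function of $X$, then $\SS A(x)\nleq\TT A(x)$ if and only if $x\in\SS X\setminus\TT X$ in some reading.
\item If $U$ is finite, then $\SS\le\TT$ fails at $x$ if and only if $x\in\SS X\setminus\TT X$ for some $X\subseteq U$ in some reading.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $A$ take finitely many values. The values of $R$, $R'$ and $A$ generate a finite sublattice, so all joins and meets occurring in $\WW A$ are finite. For a prime filter $F$, induction on $\WW$ gives $(\WW A)^{-1}(F)=\WW(A^{-1}(F))$ in the reading given by $F$. Both claims follow, because $a\nleq b$ if and only if some prime filter contains $a$ but not $b$.
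\end{proof}

A $\{0,1\}$-valued relation with edge set $E$ has the single reading $(E,E)$. So crisp examples are available over every $\mathbf L$.

If $\mathbf L$ is not Boolean, we fix $c=a\wedge a'\neq0$, so that $c\le c'$. We then also use relations having \emph{strong} edges of value $1$, \emph{weak} edges of value $c'$, and value $0$ elsewhere. Let $E_s$ be the set of strong edges and $E$ the set of all edges. According as $c\in F$, $c'\notin F$, or neither, the reading is
\begin{equation}\label{eq:three}
(E,E_s),\qquad (E_s,E),\qquad\text{or}\qquad (E,E).
\end{equation}
The first reading does occur, since $c\ne0$.

\section{Correspondence results}\label{sec:corr}

\subsection{A general result}

The first theorem adapts the minimal valuation method of Sahlqvist \cite{Sahlqvist} and van Benthem \cite{vB83}. For $j\ge0$, $y\in U$ and $c\in L$, define an $L$-set by
\[
J^j_{y,c}(z)=\big(R^j(y,z)\Rightarrow c'\big)'.
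\]

\begin{theorem}\label{thm:general}
The inequality $\U^i\L^j\le\TT$ holds at $x$ if and only if
\[
(\forall y\in U)(\forall c\in L)\quad c\wedge R^i(x,y)\le\TT(J^j_{y,c})(x).
\]
\end{theorem}

\begin{proof}
For $r,a,c\in L$, we have $c\le r'\vee a\iff r\wedge a'\le c'\iff (r\Rightarrow c')'\le a$. Therefore
\[
c\le\L^jA(y)\iff J^j_{y,c}\le A .
\]
If the inequality holds at $x$, then $c\wedge R^i(x,y)\le\U^i\L^j(J^j_{y,c})(x)\le\TT(J^j_{y,c})(x)$. Conversely, given $A$ and $y$, take $c=\L^jA(y)$. Then $J^j_{y,c}\le A$, so the condition gives $R^i(x,y)\wedge\L^jA(y)\le\TT A(x)$. Now take the join over $y$.
\end{proof}

Since $J^0_{y,c}=\overline c\wedge I_y$ and $R^i(x,y)=\U^i(I_y)(x)$, formula \eqref{eq:basic} yields the following. The case $i=1$ is \cite[Theorem~3.2]{JK}.

\begin{corollary}\label{cor:JK}
If $\U^i(I_y)\le\TT(I_y)$ for all $y\in U$, then $\U^i\le\TT$ holds.
\end{corollary}

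Applying the theorem to $\L\le\U$, and to the dual $\L\le\U\L$ of $\L\U\le\U$, we get the conditions missing from \cite[Sections~3.5 and~3.6]{JK}.

\begin{corollary}\label{cor:serial}
For every $L$-relation $R$:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\L\le\U$ holds if and only if $c\le\bigvee_y\big(R(x,y)\wedge(R(x,y)\Rightarrow c')'\big)$ for all $x$ and $c$;
\item $\L\U\le\U$ holds if and only if $c\le\bigvee_y\big(R(x,y)\wedge\bigwedge_z(R(y,z)'\vee(R(x,z)\Rightarrow c')')\big)$ for all $x$ and~$c$.
\end{enumerate}
\end{corollary}

\subsection{Kleene and Boolean algebras}

Over these algebras, some further inequalities are decided by constant $L$-sets.

\begin{proposition}\label{prop:kleene}
Let $\mathbf L$ be Kleene, $\SS=\L^i\MM$ and $\TT=\U^i\MM$, where $\MM$ is a word. Then $\SS\le\TT$ holds at $x$ if and only if $\SS\zero(x)\le\TT\zero(x)$ and $\SS\one(x)\le\TT\one(x)$.
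\end{proposition}

\begin{proof}
Assume the two inequalities and let $A$ be an $L$-set. Put $B=\MM A$, $r_y=R^i(x,y)$, $l=\SS A(x)$, $u=\TT A(x)$ and $t=\bigvee_y(r_y\wedge r_y')$. We have $l\le\SS\one(x)\le\TT\one(x)\le\bigvee_yr_y$, so
\[
l={\bigvee}_y(l\wedge r_y)\le{\bigvee}_y\big((r_y'\vee B(y))\wedge r_y\big)=t\vee u .
\]
Also $\bigwedge_yr_y'\le\SS\zero(x)\le\TT\zero(x)\le u$. The Kleene law gives $t\le r_y\vee r_y'$ for all $y$, so
\[
u={\bigwedge}_y(u\vee r_y')\ge{\bigwedge}_y\big((r_y\vee r_y')\wedge(B(y)\vee r_y')\big)\ge t\wedge l .
\]
Thus $l=(l\wedge t)\vee(l\wedge u)\le u$. The converse is trivial.
\end{proof}

In particular, for Kleene algebras the condition in Corollary~\ref{cor:serial}(1) says that $\bigvee_yR(x,y)=1$ for all $x$.

\begin{proposition}\label{prop:boole}
Let $\mathbf L$ be Boolean and let $\MM,\NN$ be words with $|\NN|=i$. For all $L$-sets $B$,
\begin{equation}\label{eq:boole}
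\NN B\le\NN\zero\vee\U^iB .
\end{equation}
Consequently, $\NN\MM\le\U^i\MM$ holds at $x$ if and only if $\NN\zero(x)\le\U^i\MM\zero(x)$.
\end{proposition}

\begin{proof}
We have $\U(C\vee D)=\U C\vee\U D$. Since $R(x,y)'\vee D(y)=R(x,y)'\vee(R(x,y)\wedge D(y))\le R(x,y)'\vee\U D(x)$, we also have $\L(C\vee D)\le\L C\vee\U D$. Now \eqref{eq:boole} follows by induction on $i$. Taking $B=\MM A$ shows that the stated condition is sufficient. It is necessary because $\NN\zero\le\NN\MM\zero$.
\end{proof}

Together with duality, these results give explicit pointwise correspondents in the following cases, where $i,j\ge0$ and $\MM,\NN$ are words:
\begin{enumerate}[label={\rm(F\arabic*)}]
\item $\SS=\U^i\L^j$ or $\TT=\L^i\U^j$;
\item $\SS=\TT$;
\item $\mathbf L$ is Kleene and $(\SS,\TT)=(\L^i\MM,\U^i\MM)$;
\item $\mathbf L$ is Boolean and $(\SS,\TT)$ is $(\NN\MM,\U^i\MM)$ or $(\L^i\MM,\NN\MM)$, with $|\NN|=i$.
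\end{enumerate}
This list is closed under duality. We shall prove that it is complete.

\subsection{Encoding hypergraphs}

A \emph{hypergraph} is a finite nonempty indexed family $H$ of nonempty subsets of a finite set $V$ that covers $V$. A set $X$ \emph{splits} $H$ if every $e\in H$ meets both $X$ and its complement. Deciding whether a hypergraph can be split is NP-complete \cite[Problem~SP4]{GJ}. This is also the problem used for the McKinsey principle in \cite{BCY}. Identifying $X$ with its characteristic function, put
\[
\mu=\bigwedge_{e\in H}\bigvee_{v\in e}X(v),\qquad
\kappa=\bigvee_{e\in H}\bigwedge_{v\in e}X(v),\qquad
\pi=\bigwedge_{v\in V}X(v),\qquad \sigma=\bigvee_{v\in V}X(v).
\]
Both $\mu$ and $\kappa$ lie between $\pi$ and $\sigma$, and $X$ splits $H$ if and only if $(\mu,\kappa)=(1,0)$.

Let $|\SS|\ge|\TT|=n$. The \emph{column word} $w=w_1\cdots w_n$ has the letters $w_r=(\SS_r,\TT_r)$, which we name
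\[
\alpha=(\L,\U),\qquad\beta=(\L,\L),\qquad\gamma=(\U,\U),\qquad\delta=(\U,\L).
\]
The \emph{tail} is $\SS_{\ge n+1}$. A word \emph{contains} another if it has it as a subsequence, not necessarily consecutive.

We regard the four letters as operations on finite lists of pairs $(f_p,g_p)\in\{0,1\}^2$:
\[
\alpha\colon\big(\textstyle\bigwedge f_p,\bigvee g_p\big),\qquad
\beta\colon\big(\bigwedge f_p,\bigwedge g_p\big),\qquad
\gamma\colon\big(\bigvee f_p,\bigvee g_p\big),\qquad
\delta\colon\big(\bigvee f_p,\bigwedge g_p\big).
\]
Empty lists are allowed, so $\alpha()=(1,0)$ and $\beta()=(1,1)$. An \emph{expression} is built by these operations from \emph{leaves} $v\in V$, the value of the leaf $v$ being $(X(v),X(v))$. It \emph{fits} a column word if each occurrence of an operation can be assigned a position carrying the same letter, so that positions increase strictly from the outside inwards.

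\paragraph{The graph of an expression.}
Let an expression fit $w$. An occurrence of an operation at position $r$ becomes a point of depth $r-1$. A leaf $v$ becomes the point $v$, which is shared by all its occurrences, has depth $n$, and carries a loop. Each operation is joined to each of its arguments by a directed path with new inner points, whose length is the difference of the depths. In the same way, a point $x$ of depth $0$ is joined to the outermost operation, or coincides with it.

At a point with exactly one successor, both $\L$ and $\U$ just read the value at that successor. Hence, by induction from the leaves,
\begin{equation}\label{eq:value}
\big(\SS X(x),\TT X(x)\big)\ \text{is the value of the expression.}
\end{equation}

\paragraph{Leaves that use the tail.}
Let the tail have length $p>0$. The loop at $v$ may be replaced by a tree of paths of total length $p$, with new inner points and prescribed end points. Branching at a letter $\U$ of the tail computes a join, and branching at a letter $\L$ computes a meet. If the tree computes $\phi$, we get a leaf $\langle\phi,v\rangle$ of value $(\phi,X(v))$. The edges leaving the end points are irrelevant to this value, since $\SS$ is exhausted there. So \eqref{eq:value} remains true, provided that each $v$ is used for only one kind of leaf.

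We may also place such a leaf at a new point, or let its tree be a single path ending at a new point. The value of $X$ at the new point affects only the second, respectively only the first, coordinate in \eqref{eq:value}. Both coordinates are monotone, and we only ask whether the value $(1,0)$ is attained. We can therefore fix $X$ to be $0$, respectively $1$, at these points. This gives leaves $\langle\phi,0\rangle$, $\langle1,v\rangle$ and $\langle1,0\rangle$.

\medskip
We always realize a list indexed by $v\in e$ by building the branches for all $v\in V$ and omitting the first edge of those with $v\notin e$. Then the set of points depends only on $V$ and the number of members of $H$, and each edge depends on at most one statement ``$v\in e$''.

Table~\ref{tab} gives the expressions that we need. Subscripts on an operation indicate its list of arguments, and $e$ ranges over $H$. We abbreviate
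\[
B_e=\beta_{v\in e}\,v,\qquad G_e=\gamma_{v\in e}\,v,\qquad D_e=\delta_{v\in e}\,v,\qquad C_e=\big\langle\textstyle\bigvee_{v\in e}X(v),0\big\rangle,
\]
and $\vec B$ denotes the list $(B_e)_e$, and so on. In the last two rows, $\alpha^\circ$ is an $\alpha$ whose outgoing edges are weak, all other edges being strong. These rows are evaluated in the reading $(E,E_s)$, where $\alpha^\circ$ computes $(1,\bigvee g_p)$.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{rllll}
\hline
&fits&tail contains&expression&value\\ \hline
1&$\alpha\delta$&&$\alpha(\vec D)$&$(\mu,\kappa)$\\
2&$\beta\gamma\delta$&&$\beta(\vec G,\gamma(\vec D))$&$(\mu,\mu\wedge\kappa)$\\
3&$\beta\delta\gamma\beta$&&$\beta(\vec G,\delta(\gamma(\vec B),\gamma_{v\in V}\,v))$&$(\mu,\mu\wedge\kappa)$\\
4&$\beta\delta\alpha\beta$&&$\beta_e\,\delta\big(\alpha(\vec B),(\alpha(v,\beta()))_{v\in e}\big)$&$(\mu,\kappa)$\\
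5&$\delta\beta\gamma\beta$&&$\delta(\beta(\vec G),\beta(\vec G,\gamma(\vec B)))$&$(\mu,\mu\wedge\kappa)$\\
6&$\delta\alpha\beta\gamma$&&$\delta(\alpha(\vec G),\alpha(\vec B))$&$(\mu,\kappa)$\\
7&$\beta\gamma\alpha\beta$&&$\beta(\vec G,\gamma(\alpha(),\alpha(\vec B)))$&$(\mu,\mu\wedge\kappa)$\\
8&$\beta\gamma\beta\alpha$&&$\beta(\vec G,\gamma(\alpha(),\vec B))$&$(\mu,\mu\wedge\kappa)$\\
9&$\alpha\beta\gamma\alpha$&&$\alpha\big((\beta(G_e,\alpha()))_e,(\beta_{v\in e}\,\gamma(v,\alpha()))_e\big)$&$(\mu,\kappa)$\\ \hline
10&$\alpha\beta$&$\U$&$\alpha\big(\vec C,(\beta_{v\in e}\langle1,v\rangle)_e\big)$&$(\mu,\kappa)$\\
11&$\gamma\beta$&$\U$&$\gamma(\beta(\vec C),\vec B)$&$(\mu\vee\kappa,\kappa)$\\
12&$\gamma\delta\alpha$&$\U$&$\gamma_e\,\delta_{v\in e}\,\alpha(v,\vec C)$&$(\mu,\kappa)$\\
13&$\gamma\delta$&$\L\U$&$\gamma_e\,\delta_{v\in e}\langle\mu,v\rangle$&$(\mu,\kappa)$\\ \hline
14&$\beta\alpha\beta\gamma$, $\beta\alpha\gamma\beta$&&$\beta(\vec G,\alpha^\circ(\vec B))$&$(\mu,\mu\wedge\kappa)$\\
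15&$\alpha\beta\alpha\gamma$&&$\alpha\big((\beta(G_e,(\alpha^\circ(v))_{v\in V}))_e,(\beta_{v\in e}\,\alpha^\circ(v))_e\big)$&$(\mu,\kappa)$\\ \hline
\end{tabular}
\caption{Expressions whose value is $(1,0)$ exactly when $X$ splits $H$.}\label{tab}
\end{table}

The values are computed directly from the definitions, using
\[
\alpha(\vec G)=(\mu,\sigma),\quad \alpha(\vec B)=(\pi,\kappa),\quad \beta(\vec G)=(\mu,\mu),\quad \gamma(\vec B)=(\kappa,\kappa),\quad \gamma(\vec D)=(\sigma,\kappa).
\]
We need two variants of the table.
\begin{enumerate}[label={\rm(\alph*)}]
\item If the tail is nonempty, $\alpha()$ can be replaced by the leaf $\langle1,0\rangle$ in rows 8 and 9. The resulting rows $8'$ and $9'$ fit $\beta\gamma\beta$ and $\alpha\beta\gamma$.
\item In rows 1--9, $8'$ and $9'$, the letters $\beta$ and $\gamma$ may be exchanged. Indeed, by induction, if an expression has value $(f,g)$ at $X$, the exchanged one has value $(1-g,1-f)$ at $V\setminus X$. Moreover, $X$ splits $H$ if and only if $V\setminus X$ does.
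\end{enumerate}

Call a column word \emph{mixed} if it has an $\alpha$ or $\beta$ before a $\gamma$ or $\delta$, and also an $\alpha$ or $\gamma$ before a $\beta$ or $\delta$. For $w$, this says that $\SS_1\cdots\SS_n$ contains $\L\U$ and $\TT$ contains $\U\L$.

\begin{lemma}\label{lem:words}
Let $w$ be mixed. Up to exchanging $\beta$ and $\gamma$, the following hold.
\begin{enumerate}[label={\rm(\arabic*)}]
\item If $w$ has no $\delta$, it contains $\beta\gamma\beta$ or $\alpha\beta\gamma$.
\item If $w$ has a $\delta$, it contains the word of one of rows 1--6.
\item If $w$ has no $\delta$ and contains $\beta\gamma\alpha$, it contains the word of one of rows 7--9.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Both $\beta$ and $\gamma$ occur, and we may assume that the last $\beta$ precedes the last $\gamma$. The last $\beta$ is preceded by an $\alpha$ or a $\gamma$. So $w$ contains $\alpha\beta\gamma$ or $\gamma\beta\gamma$.

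(2) Suppose that $w$ contains none of $\alpha\delta$, $\beta\gamma\delta$, $\gamma\beta\delta$. We may then assume that only $\beta$ and $\delta$ occur before the last $\delta$. Hence $\alpha\beta$ or $\gamma\beta$ occurs after it. If some $\beta$ precedes the last $\delta$, we obtain row 3 or 4. Otherwise $w=\delta^pu$, where $u$ is mixed and has no $\delta$, and (1) gives row 5 or 6.

(3) Fix an occurrence of $\beta\gamma\alpha$. If the last $\beta$ of $w$ comes after this $\gamma$, then $w$ contains $\beta\gamma\alpha\beta$ or $\beta\gamma\beta\alpha$. Otherwise $w$ contains $\alpha\beta\gamma\alpha$ or $\gamma\beta\gamma\alpha$, because the last $\beta$ is preceded by an $\alpha$ or a $\gamma$.
\end{proof}

\begin{proposition}\label{prop:reduction}
Suppose that none of {\rm(F1)--(F4)} applies. There are a finite set $K\subseteq L$ and a polynomial-time construction assigning to each hypergraph $H$ a $K$-valued relation $R$ on a finite set $U$ and a point $x$, such that $\SS\le\TT$ fails at $x$ if and only if $H$ can be split. Moreover, $U$ and $x$ depend only on $V$ and the number of members of $H$, and each value $R(y,z)$ depends on at most one statement ``$v\in e$''.
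\end{proposition}

\begin{proof}
By duality, assume $|\SS|\ge|\TT|=n$. As (F1) fails, $\SS$ contains $\L\U$ and $\TT$ contains $\U\L$. Whenever one of rows 1--13 or their variants applies, its crisp graph has the required properties by \eqref{eq:value} and Lemma~\ref{lem:reading}(2).

\smallskip\noindent\emph{Case 1: the tail is nonempty.}
If $w$ is mixed, Lemma~\ref{lem:words}(1) or (2) provides a row. Otherwise $\SS_1\cdots\SS_n$ does not contain $\L\U$. Then the tail contains $\U$, and $w$ contains $\alpha\beta$, $\gamma\beta$ or $\gamma\delta$. In the first two cases we use rows 10 and 11. Suppose that only $\gamma\delta$ occurs. Any $\L$ in $\SS_1\cdots\SS_n$ comes after this $\delta$, and its column is not $\beta$. So if there is such an $\L$, row 12 applies. If there is none, the tail contains $\L\U$ and row 13 applies.

\smallskip
From now on the tail is empty, so $w$ is mixed. By Lemma~\ref{lem:words}(2), we may assume that $w$ has no $\delta$, that is, $\SS\preceq\TT$. As (F2) fails, $w$ has an $\alpha$. If the last $\alpha$ is preceded by both a $\beta$ and a $\gamma$, Lemma~\ref{lem:words}(3) applies. Two cases remain.

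\smallskip\noindent\emph{Case 2: exactly one of the letters $\beta,\gamma$ occurs before the last $\alpha$.}
Duality exchanges $\beta$ and $\gamma$ and fixes $\alpha$, so we may assume that this letter is $\beta$. The pair $(\SS,\TT)$ has a shape listed in (F4), and therefore $\mathbf L$ is not Boolean. Since $w$ is mixed, a $\gamma$ occurs, necessarily after the last $\alpha$. If a $\beta$ also occurs there, row 14 fits $w$. Otherwise the last $\beta$ is preceded by an $\alpha$, and row 15 fits $w$.

Build the graph of this row, and choose a position $r$ before the last $\alpha$ with $w_r=\beta$. Add a new point $t$ with a weak loop, and a weak edge to $t$ from every point of depth $r-1$. We go through the readings \eqref{eq:three}.
\begin{itemize}[label=$\circ$]
\item In $(E,E_s)$ the new edges have no effect, because $\SS_r=\TT_r=\L$. So the table gives the value at~$x$.
\item In $(E_s,E)$ we have $t\notin\WW X$ whenever $\WW$ contains $\U$. Now $\SS=\L^r\SS_{\ge r+1}$, the word $\SS_{\ge r+1}$ contains $\U$, and $x$ has an $E$-path of length $r$ to $t$. Hence $x\notin\SS X$ for all $X$.
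\item In $(E,E)$, \eqref{eq:serial} applies.
\end{itemize}
The claim follows from Lemma~\ref{lem:reading}(2).

\smallskip\noindent\emph{Case 3: $w=\alpha^iu$, where $i\ge1$ and $u$ is a word in $\beta,\gamma$.}
Both letters occur in $u$, since $w$ is mixed. As (F3) fails, $\mathbf L$ is not Kleene. So there are $a\le a'$ and $b\le b'$ with $a\nleq b'$. Take the graph of $\alpha(\vec B,\vec G)$, with $\alpha$ at position $1$. Give the value $a'$ to the edges from $x$ towards the $B_e$, and $b'$ to those towards the $G_e$. Give the value $a'\vee b'$ to all other edges, and $a\wedge b$ to all non-edges.

For a prime filter $F$, let $\tau(s)\subseteq\{P,Q\}$ record to which relations of the reading a pair of value $s$ belongs. The map $\tau$ is a lattice homomorphism. Since $a\le a'$, either $\tau(a')=\{P,Q\}$, or $\tau(a)=\tau(a')$ is a singleton. The same is true of $b$. This leaves the following possibilities.
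\begin{itemize}[label=$\circ$]
\item One of $\tau(a'),\tau(b')$ is $\{P,Q\}$. Then $P\cap Q$ is serial and \eqref{eq:serial} applies.
\item They are equal singletons. Then $(P,Q)$ is $(U\times U,\emptyset)$ or $(\emptyset,U\times U)$. In the first case $\TT X=U$, as $\TT$ contains $\L$. In the second $\SS X=\emptyset$, as $\SS$ contains $\U$.
\item They are distinct singletons. Then the edges not starting at $x$ are in both relations, and the non-edges are in neither. The value at $x$ is $(\mu,\kappa)$ if $\tau(a')=\{P\}$, and $(\pi,\sigma)\neq(1,0)$ otherwise.
\end{itemize}
A prime filter containing $a$ but not $b'$ gives the value $(\mu,\kappa)$. Lemma~\ref{lem:reading}(2) completes the proof.
\end{proof}

\subsection{The classification}

First-order conditions may quantify over an infinite lattice. For relations with values in a fixed finite set, these quantifiers can be removed.

\begin{lemma}\label{lem:FO}
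Let $K\subseteq L$ be finite. On $K$-valued relations, every first-order condition $\varphi(x)$ is equivalent to an ordinary first-order formula over $U$ in equality and the predicates ``$R(y,z)=k$'', $k\in K$.
\end{lemma}

\begin{proof}
Call such ordinary formulas \emph{point formulas}. Call terms and conditions without point variables \emph{value terms} and \emph{value formulas}. We claim that for each term $t$ there are finitely many exclusive and exhaustive point formulas $\theta_p$, and value terms $t_p$, such that $t=t_p$ whenever $\theta_p$ is true. This is clear for atomic terms and is preserved by the finitary operations. For $\bigvee_yt$, distinguish cases according to the set $J=\{p\mid\exists y\,\theta_p\}$, and use the value term $\bigvee_{p\in J}t_p$. Meets are treated in the same way.

Hence every inequality between terms is a Boolean combination of point formulas and value formulas. Passing to disjunctive normal form shows that existential quantifiers of either kind preserve this property. The value formulas obtained for $\varphi(x)$ have no free variables, so each is simply true or false in $\mathbf L$.
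\end{proof}

\begin{theorem}\label{thm:main1}
Let $\mathbf L$ be a nontrivial complete De~Morgan Heyting algebra and let $\SS,\TT$ be words. The following are equivalent:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\SS\le\TT$ has a pointwise correspondent over $\mathbf L$;
\item it has a pointwise correspondent over $\mathbf L$ when only finite universes are considered;
\item one of {\rm(F1)--(F4)} applies.
\end{enumerate}
If they fail, there is a finite $K\subseteq L$ for which it is coNP-complete to decide whether $\SS\le\TT$ holds at a given point of a given finite $K$-valued relation.
\end{theorem}

\begin{proof}
We have shown that (3) implies (1), and (1) trivially implies (2). Suppose that (3) fails, and take $K$ from Proposition~\ref{prop:reduction}. That proposition gives coNP-hardness. For membership in coNP, note that a reading depends only on the trace of the prime filter on the fixed finite set $K\cup K'$. By Lemma~\ref{lem:reading}(2), such a trace and a set $X$ certify a failure.

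It remains to refute (2). Given bits $b_1,\dots,b_N$, form a hypergraph on the vertices $u_p,v_p$, $0\le p\le N$. Its members are $\{u_0,u_N\}$, all sets $\{u_p,v_p\}$, and, for $p\ge1$, the set $\{u_{p-1},u_p\}$ if $b_p=1$ and $\{u_{p-1},v_p\}$ if $b_p=0$. It can be split if and only if an odd number of the bits equal $1$. The associated relation has polynomial size, and each of its values depends on at most one bit.

If (2) were true, Lemma~\ref{lem:FO} would give an ordinary first-order formula that detects this parity. Expanding its quantifiers would give circuits of constant depth and polynomial size for parity, built from negations and unbounded conjunctions and disjunctions. By the theorem of Furst, Saxe and Sipser \cite{FSS}, such circuits do not exist.
\end{proof}

For example, $\L\L\U\le\U\L\U$ has a pointwise correspondent if and only if $\mathbf L$ is Kleene, and $\L\L\L\U\le\L\U\L\U$ has one if and only if $\mathbf L$ is Boolean.

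\section{Inequalities determined by singletons}\label{sec:single}

We return to the exact form of \cite[Theorem~3.2]{JK}, in which both the assumption and the conclusion concern all points.

\begin{definition}
An $L$-relation \emph{passes the singleton test} for $\SS\le\TT$ if $\SS(I_y)\le\TT(I_y)$ for all $y\in U$. The inequality is \emph{determined by singletons} over $\mathbf L$ if it holds for every $L$-relation, on any universe, that passes the test.
\end{definition}

\subsection{Two families for Boolean algebras}

\begin{proposition}\label{prop:single}
Let $\mathbf L$ be Boolean. Then $\SS\le\TT$ is determined by singletons in both of the following cases:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $\SS\preceq\TT$, $\SS_1=\L$ and $\TT_1=\U$;
\item $\SS=\NN\MM\L$ and $\TT=\U^{|\NN|}\MM\L$ for some words $\NN,\MM$.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $R$ pass the test.

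(1) We have $\L\zero\le\SS(I_y)\le\TT(I_y)\le\U\one=(\L\zero)'$, so $\L\zero=\zero$. By \eqref{eq:boole}, $\L\le\U$ holds, and hence so does $\SS\le\TT$.

(2) We may assume $\SS\ne\TT$, so $\NN$ begins with $\U^k\L$ for some $k\ge0$. By Proposition~\ref{prop:boole}, it suffices to prove $\NN\zero\le\TT\zero$. Put
\[
\Phi(v,y)=R(v,y)\wedge\bigwedge_{z\ne y}R(v,z)',\qquad
\varepsilon_y={\bigvee}_v\Phi(v,y),\qquad \varepsilon={\bigwedge}_y\varepsilon_y,\qquad \eta={\bigvee}_z\L\zero(z).
\]
Here $\Phi(v,y)$ is the degree to which $y$ is the only successor of $v$. We have $\L(I_y)(v)=\Phi(v,y)\vee\L\zero(v)$. As $\TT$ ends with $\L$, \eqref{eq:basic} gives $\NN\zero\le\SS(I_y)\le\TT(I_y)\le\overline{\varepsilon_y}\vee\TT\zero$ for all $y$. Thus $\NN\zero\le\overline\varepsilon\vee\TT\zero$. Also $\NN\zero\le\overline\eta$, since $\U\overline\eta\le\overline\eta$ and $\L\overline\eta\le\overline\eta\vee\L\zero=\overline\eta$. So it is enough to show $\varepsilon\wedge\eta=0$.

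Because $\mathbf L$ is Boolean, every $L$-set $A$ satisfies
\[
\Phi(v,y)\wedge\U A(v)=\Phi(v,y)\wedge A(y)=\Phi(v,y)\wedge\L A(v).
\]
For $z_0,\dots,z_k\in U$, let $c=\L\zero(z_0)\wedge\Phi(z_1,z_0)\wedge\dots\wedge\Phi(z_k,z_{k-1})$. Using the last display $k$ times, together with $\SS_{k+1}=\L$ and $\TT_{k+1}=\U$, we get
\[
c\wedge\SS A(z_k)=c\wedge\SS_{\ge k+1}A(z_0)=c,\qquad
c\wedge\TT A(z_k)\le\L\zero(z_0)\wedge\U\one(z_0)=0 .
\]
Taking $A=I_y$ shows that $c=0$. Now take joins over $z_k,z_{k-1},\dots,z_1$ in turn, each time using $\varepsilon\le\bigvee_v\Phi(v,z)$. We obtain $\L\zero(z_0)\wedge\varepsilon=0$ for all $z_0$, as required.
\end{proof}

\subsection{Counterexamples}

The first two lemmas use crisp relations, so they apply to every $\mathbf L$.

\begin{lemma}\label{lem:tree}
If $\SS$ contains $\L$ and $\SS\le\TT$ is determined by singletons, then $\SS\preceq\TT$.
\end{lemma}

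\begin{proof}
Consider the tree of finite binary strings, with edges $s\to s0$ and $s\to s1$. If $|X|\le1$, then $|\U X|\le1$ and $\L X=\emptyset$. So $\SS\{y\}=\emptyset$ for all $y$, and the test is passed. If $|\SS|\ne|\TT|$, let $X$ consist of the strings of length $|\SS|$. If the lengths agree and $(\SS_r,\TT_r)=(\U,\L)$, let $X$ consist of the strings whose $r$th digit is $0$. In both cases the root belongs to $\SS X\setminus\TT X$.
\end{proof}

\begin{lemma}\label{lem:ramp}
Let $\SS\preceq\TT$ have length $n$ and column word $w$, with $\SS_1=\TT_1$. Then $\SS\le\TT$ is not determined by singletons in either of the following cases:
\begin{enumerate}[label={\rm(\arabic*)}]
\item $w$ begins with $\gamma^k\alpha$ for some $k\ge1$, and $\TT_n=\U$;
\item $w$ contains $\beta\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{ramp} consists of points $g_0,\dots,g_{n-1},d$ and two \emph{sinks}. Its edges are $g_{p+1}\to g_p$, $g_0\to g_0$, $g_0\to d$, and a loop at each sink. If $\TT_n=\U$, we also join $g_0$ to every point of the universe. No other edges start in a ramp. We first show that, for every point $y$,
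\begin{equation}\label{eq:ramp}
g_0\notin\L\WW\{y\}\ \text{ for all words }\WW,\qquad g_0\in\TT_{\ge r}\{y\}\ \text{ whenever }\TT_r=\U .
\end{equation}
If $g_0\in\L\WW\{y\}$, then $g_0,d\in\WW\{y\}$. So $\WW$ is nonempty, and it begins with $\L$ because $d$ has no successors. The first claim follows by induction on $|\WW|$. For the second, if $\TT_{\ge r}$ begins with $\U^p\L$, use a walk of length $p$ from $g_0$ to $d$. Otherwise $\TT_{\ge r}=\U^p$, so $\TT_n=\U$ and there is a walk of length $p$ from $g_0$ to $y$.

At each position $r$, we have $\SS_r=\L$ or $\TT_r=\U$. Hence \eqref{eq:ramp}, used with $r=p+1$, shows that the test is passed at $g_p$. It is clearly passed at the sinks. Since $\SS_1=\TT_1$, it is also passed at every point without successors.

(1) Take a path $v_1\to\dots\to v_{k+1}$, a ramp, and the edge $v_1\to g_{n-2}$. By \eqref{eq:ramp}, $v_1\in\TT\{y\}$ for all $y$. The other points $v_p$ have no walk of length $k$, so they lie in no set $\SS X$. Thus the test is passed. The path shows that $v_1\in\SS\emptyset$. But $v_1\notin\TT\emptyset$, since $v_{k+1}\notin\TT_{\ge k+1}\emptyset$ and $g_0\notin\U\emptyset$.

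(2) Choose $j<\ell$ with $w_j=\beta$, $w_\ell=\alpha$ and $\ell-j$ minimal. Then $w_r=\gamma$ for $j<r<\ell$. Let $q\ge\ell$ be the last position with $\TT_q=\U$. Take a path $v_1\to\dots\to v_\ell$ and two disjoint ramps. To \emph{attach} $v_h$ to a ramp means to join it to both sinks and to all $g_p$ with $p\ge q-h$. Attach $v_j$ to the first ramp. If $\ell-1>j$, attach $v_{\ell-1}$ to the second.

We check the test at $v_i$, $i<\ell$. Let $v_h$ be the first attached point with $h\ge i$, and put $r=h-i+1$. For $\WW\in\{\SS,\TT\}$, we have $v_i\in\WW\{y\}$ if and only if $v_h\in\WW_{\ge r}\{y\}$. If $\SS_r=\L$, then $v_h\notin\SS_{\ge r}\{y\}$, as one of the sinks differs from $y$. Otherwise $\SS_r=\TT_r=\U$. Then $i>1$, since $i=1$ gives $r=j$. So $r<h$, and $g_{q-r-1}$ is a successor of $v_h$. Since $g_0\in\TT_{\ge q}\{y\}$ by \eqref{eq:ramp}, we get $v_h\in\TT_{\ge r}\{y\}$. Thus the test is passed.

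Let $X$ be the set of points of the first ramp. We claim that if $z$ is a ramp point that is a successor of an attached point $v_h$, then
\[
z\in\WW_{\ge h+1}X\iff z\in X\qquad(\WW\in\{\SS,\TT\}).
\]
This is clear for sinks, and for $z=g_p$ with $p\ge n-h$. If $q-h\le p<n-h$, then $q<n$ and $\WW_{\ge h+1+p}$ is a positive power of $\L$. In this case $g_0$ has only the successors $g_0$ and $d$, and the claim follows.

Now $v_\ell\in\SS_{\ge\ell}X\setminus\TT_{\ge\ell}X$, because $w_\ell=\alpha$. The columns between $j$ and $\ell$ are $\gamma$, so the claim for the second ramp gives $v_{j+1}\in\SS_{\ge j+1}X\setminus\TT_{\ge j+1}X$. Since $w_j=\beta$, the claim for the first ramp gives $v_j\in\SS_{\ge j}X\setminus\TT_{\ge j}X$. Hence $v_1\in\SS X\setminus\TT X$.
\end{proof}

\begin{lemma}\label{lem:nonboole}
Let $\mathbf L$ be non-Boolean and $\SS\preceq\TT$. If the column word begins with $\gamma^k\alpha$ for some $k\ge0$, then $\SS\le\TT$ is not determined by singletons.
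\end{lemma}

\begin{proof}
Let $n=|\TT|$ and $U=\{0,1,2,\dots\}$. The strong edges are $z+1\to z$. All other pairs $(v,z)$ with $z\ge n-1$ are weak edges. By Lemma~\ref{lem:reading}(1), we may check the test in the readings \eqref{eq:three}.

In $(E,E_s)$, we have $\TT\{y\}=U$. Indeed, $\TT_1=\U$, every point has an edge to $y+n-1$, and the unique strong path of length $n-1$ from there ends at $y$. In $(E_s,E)$, the operator $\U$ preserves finiteness and $\L$ maps finite sets to $\emptyset$, so $\SS\{y\}=\emptyset$. In $(E,E)$, \eqref{eq:serial} applies. Hence the test is passed.

Consider again the reading $(E,E_s)$. The point $0$ has no strong successor, so $k\in\SS\emptyset$. A walk from $k$ to $0$ that uses a weak edge has length at least $n$, and the only other such walk has length $k$. As $\TT_{k+1}=\U$, a point reached from $k$ in $t<n$ steps therefore has a strong successor whenever $\TT_{t+1}=\L$. By downward induction on $t\le n$, no point reached from $k$ in $t$ steps belongs to $\TT_{\ge t+1}\emptyset$. Thus $k\notin\TT\emptyset$, and $\SS\zero\nleq\TT\zero$.
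\end{proof}

\subsection{The classification}

\begin{theorem}\label{thm:main2}
Let $\mathbf L$ be a nontrivial complete De~Morgan Heyting algebra and let $\SS,\TT$ be words. Then $\SS\le\TT$ is determined by singletons over $\mathbf L$ if and only if one of the following applies:
\begin{enumerate}[label={\rm(S\arabic*)}]
\item $\SS=\U^i$ for some $i\ge0$;
\item $\SS=\TT$;
\item $\mathbf L$ is Boolean, $\SS\preceq\TT$, $\SS_1=\L$ and $\TT_1=\U$;
\item $\mathbf L$ is Boolean, $\SS=\NN\MM\L$ and $\TT=\U^{|\NN|}\MM\L$ for some words $\NN,\MM$.
\end{enumerate}
\end{theorem}

\begin{proof}
Sufficiency follows from Corollary~\ref{cor:JK} and Proposition~\ref{prop:single}. Conversely, let the inequality be determined by singletons, and let (S1) and (S2) fail. By Lemma~\ref{lem:tree}, $\SS\preceq\TT$, so the column word $w$ has an $\alpha$ and no $\delta$.

If $w_1=\alpha$, then $\mathbf L$ is Boolean by Lemma~\ref{lem:nonboole}, and (S3) applies. Otherwise $\SS_1=\TT_1$, and by Lemma~\ref{lem:ramp}(2) no $\beta$ precedes an $\alpha$. Then $w$ begins with $\gamma^k\alpha$ for some $k\ge1$. Moreover, $\SS=\NN\WW$ and $\TT=\U^{|\NN|}\WW$, where $|\NN|$ is the position of the last $\alpha$. By Lemma~\ref{lem:ramp}(1), $\TT$ ends with $\L$, so $\WW=\MM\L$ for some word $\MM$. By Lemma~\ref{lem:nonboole}, $\mathbf L$ is Boolean. Hence (S4) applies.
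\end{proof}

\section{From operators to relations}\label{sec:axiom}

Pang, Mi and Yao \cite{PMY} asked for single axioms for all combinations of serial, reflexive, symmetric, transitive, mediate, Euclidean and adjoint relations. Pang and Mi \cite{PM} gave such axioms for approximations on complete Heyting algebras. For the dual operators considered here, the serial and symmetric cases were left open in \cite{JK}. A short argument covers them. It uses the self-conjugacy law of J\'onsson and Tarski \cite{JT}, which also answers the question in \cite[Remark~3.9]{JK}.

\begin{lemma}\label{lem:symm}
An $L$-relation satisfies $R(x,y)=R(y,x)$ for all $x,y$ if and only if $A\wedge\U B\le\U(B\wedge\U A)$ for all $L$-sets $A,B$.
\end{lemma}

\begin{proof}
Under symmetry, $A(x)\wedge R(x,y)\wedge B(y)\le R(x,y)\wedge B(y)\wedge\U A(y)$, and we take joins over $y$. Conversely, $A=I_x$ and $B=I_y$ give $R(x,y)\le R(x,y)\wedge R(y,x)$ at the point $x$.
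\end{proof}

Let $\UU$ be any operator on the $L$-sets of $U$. Consider finitely many inequalities $s_k\le t_k$, whose sides are built from $A,B,\zero,\one$ by lattice operations, $\UU$ and its dual $C\mapsto(\UU(C'))'$. Put $\Delta(A,B)=\bigvee_k(s_k\Rightarrow t_k)'$.

\begin{proposition}
The operator $\UU$ is the upper approximation of an $L$-relation and satisfies all the inequalities $s_k\le t_k$ if and only if
\[
\UU\Big(\overline a\wedge{\bigvee}_iA_i\Big)=\overline a\wedge\Big(\Delta(A,B)\vee{\bigvee}_i\UU A_i\Big)
\]
for all $a\in L$, all $L$-sets $A,B$ and all families $(A_i)_i$ of $L$-sets. The relation is then unique.
\end{proposition}

\begin{proof}
The inequalities say that $\Delta(A,B)=\zero$ for all $A,B$, so the axiom is necessary. Assume the axiom. Taking $a=0$ gives $\UU\zero=\zero$. Taking $a=1$ and the family $\{\zero\}$ then gives $\Delta(A,B)=\zero$. Hence $\UU$ preserves joins and meets with constants. Since $A=\bigvee_y(\overline{A(y)}\wedge I_y)$, the operator $\UU$ is the upper approximation of $R(x,y)=\UU(I_y)(x)$. This formula also shows uniqueness.
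\end{proof}

Reflexive, transitive, mediate, Euclidean and adjoint relations are described by inequalities in \cite[Section~3]{JK}. Symmetry can be added by Lemma~\ref{lem:symm}, or by $A\le\L\U A$ for the variant used in \cite{JK}. Seriality can be added by $\one\le\U\one$ in the sense $\bigvee_yR(x,y)=1$, or by $\L A\le\U A$ in the sense of Corollary~\ref{cor:serial}(1). So every combination of these properties has a single axiom.

\section*{Some concluding remarks}

For each nontrivial complete De~Morgan Heyting algebra, we have determined which inequalities between compositions have pointwise correspondents, and which can be tested on singletons.

A pointwise correspondent also gives a first-order condition for validity at all points, but the converse fails. Over Boolean algebras, van Benthem's example $\L\U\L\L\le\U\U\L\U$ \cite{vB83} has such a condition by (S3), while it has no pointwise correspondent by Theorem~\ref{thm:main1}. We have not classified the inequalities that are first-order in this weaker sense.

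\begin{thebibliography}{99}

\bibitem{vB76} J.~van Benthem. Modal reduction principles. \emph{Journal of Symbolic Logic}, 41:301--312, 1976.

\bibitem{vB83} J.~van Benthem. \emph{Modal Logic and Classical Logic}. Bibliopolis, Naples, 1983.

\bibitem{BCY} J.~van Benthem, B.~ten Cate, and X.~Yang. When do modal definability and preservation theorems transfer to the finite? arXiv:2603.12171, 2026.

\bibitem{BCM} C.~Britz, W.~Conradie, and W.~Morton. Correspondence theory for many-valued modal logic. Preprint, 2024.

\bibitem{Conradie} W.~Conradie, A.~De Domenico, K.~Manoorkar, A.~Palmigiano, M.~Panettiere, D.~Pinto Prieto, and A.~Tzimoulis. Modal reduction principles across relational semantics. Preprint, 2023.

\bibitem{DP} D.~Dubois and H.~Prade. Rough fuzzy sets and fuzzy rough sets. \emph{International Journal of General Systems}, 17:191--209, 1990.

\bibitem{FSS} M.~Furst, J.~B. Saxe, and M.~Sipser. Parity, circuits, and the polynomial-time hierarchy. \emph{Mathematical Systems Theory}, 17:13--27, 1984.

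\bibitem{GJ} M.~R. Garey and D.~S. Johnson. \emph{Computers and Intractability}. Freeman, San Francisco, 1979.

\bibitem{Goguen} J.~A. Goguen. $L$-fuzzy sets. \emph{Journal of Mathematical Analysis and Applications}, 18:145--174, 1967.

\bibitem{JK} J.~J\"arvinen and M.~Kondo. Relational correspondences for $L$-fuzzy rough approximations defined on De~Morgan Heyting algebras. \emph{Soft Computing}, 28:903--916, 2024. Numbering as in arXiv:2307.16055.

\bibitem{JT} B.~J\'onsson and A.~Tarski. Boolean algebras with operators. Part~I. \emph{American Journal of Mathematics}, 73:891--939, 1951.

\bibitem{Kondo} M.~Kondo. Algebraic properties of $L$-fuzzy approximation operators on residuated lattices. Talk at AAA108, Vienna, February 2026.

\bibitem{PM} B.~Pang and J.-S. Mi. Using single axioms to characterize $L$-rough approximate operators with respect to various types of $L$-relations. \emph{International Journal of Machine Learning and Cybernetics}, 11, 2020.

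\bibitem{PMY} B.~Pang, J.-S. Mi, and W.~Yao. $L$-fuzzy rough approximation operators via three new types of $L$-fuzzy relations. \emph{Soft Computing}, 23:11433--11446, 2019.

\bibitem{Pawlak} Z.~Pawlak. Rough sets. \emph{International Journal of Computer and Information Sciences}, 11:341--356, 1982.

\bibitem{Sahlqvist} H.~Sahlqvist. Completeness and correspondence in the first and second order semantics for modal logic. In \emph{Proceedings of the Third Scandinavian Logic Symposium}, pages 110--143. North-Holland, 1975.

\end{thebibliography}
\end{document}
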